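\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pe}{\mathbb{P}_{\mathrm e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Transmission of Many Bits over a Peak-Limited Poisson Channel: Simplex Codes Are Optimal Equal-Energy Codes at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which code has the smallest error probability on the memoryless continuous-time Poisson channel when the codewords obey a peak constraint and have equal energies. Let $Q$ be a prime power, $k\ge4$ and $M=(Q^k-1)/(Q-1)$. The simplex code assigns the $M$ messages to the points of a projective space and the time slots to its hyperplanes. For every level of dark noise, we prove that it is the unique optimal equal-energy code of at most its own energy, provided that the rate is below a positive constant depending only on the channel and on $Q$. For $Q=2$ no bound on the common energy is needed. This identifies exactly optimal codes with exponentially many codewords, and shows that Wyner's codes with the same parameters are not optimal. Without dark noise we obtain results at every rate. Among equal-energy codes of its size and energy, the simplex code is the best equidistant code, and it is the best of all codes up to a factor that tends to one as $k\to\infty$, uniformly in the duration. In the same setting, Steiner systems $S(2,r,M)$ give exactly optimal codes of duty cycle $r/M$.
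\end{abstract}

\section{Introduction}

The Poisson channel describes a receiver that counts photons or molecules. Under peak and average power constraints, Wyner \cite{wyner} found its error exponent at every rate and gave explicit codes that attain it. His codes switch on each subset of codewords of a given size for the same amount of time. An exponent does not single out a best code, however. In this paper we fix the duration and the number of messages and look for the code whose error probability is exactly the smallest.

Ahmadypour and Gohari \cite{AG} studied this question for one bit in discrete time. With both a peak-power and a total-power constraint, they found an optimal pair of codewords for the memoryless channel at high power. Their two codewords have disjoint supports. When there are many messages, there is not enough time to keep the codewords disjoint, and one has to decide how they should overlap. We treat this problem for codewords of equal energy, a setting that goes back to Gagliardi and Karp \cite{GK}.

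Few exact results of this kind are known. On binary channels, optimal codes have been found for very small numbers of messages \cite{CLM,LMC,DY}. On the Gaussian channel, Mulgund \cite{mulgund} recently proved that the regular simplex is an optimal equal-energy signal set, and the cases of equality were determined in \cite{su}. Li \cite{li} found the optimal code for a multi-band Poisson channel that has a separate band available for each message, so that overlaps can be avoided. For the ordinary Poisson channel, signal sets have been designed using the cutoff rate \cite{SR}, and block designs have been proposed as modulation formats \cite{NB}. The cutoff rate and the minimum distance involve only pairs of codewords. They cannot separate Wyner's code from any other block design of the same size and duty cycle.

This is the main difficulty. The pairwise terms of the error probability are minimized by a large family of codes, so the optimum is decided by the remaining terms. These have no closed form, and with dark noise they are exponentially smaller. We show that they favor triples of codewords whose three pairwise overlaps coincide. A code with the largest possible number of such triples must come from a projective geometry.

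We prove the following for the memoryless channel.
\begin{enumerate}
\item Let $M=(Q^k-1)/(Q-1)$ with $Q$ a prime power and $k\ge4$. For any dark noise and all rates below a positive constant, the simplex code is the unique optimal equal-energy code whose energy does not exceed its own. For $Q=2$ it is optimal among all equal-energy codes.
\item Without dark noise, and among equal-energy codes of its size and energy, the simplex code is the best equidistant code at every rate. As $k\to\infty$ it is optimal among all such codes within a factor $1+o(1)$, uniformly over all rates.
\item Without dark noise, Steiner systems $S(2,r,M)$, including the projective planes, give optimal equal-energy codes of duty cycle $r/M$ at every rate.
\end{enumerate}
To our knowledge, the first result is the first identification of exactly optimal equal-energy codes of positive rate for this channel. The equal-energy hypothesis cannot be dropped (Remark~\ref{r:energy}).

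The description of a code by its columns and the expansion of the error probability over sets of codewords are used in the same spirit in \cite{CLM,LMC}. Without dark noise we also use the second-moment device behind de Caen's bound \cite{decaen} and the classical interpolation method for moment problems \cite{KS}.

Section~\ref{s:model} sets up the problem and Section~\ref{s:main} states the results. They are proved in Section~\ref{s:proofs}, using lemmas collected in the appendices.

\section{Problem Formulation}\label{s:model}

\textbf{Channel Model:} The input is a measurable function $x:[0,T]\to[0,\infty)$. The output is a Poisson process on $[0,T]$ with intensity $x(t)+d$, where $d\ge0$ is the dark noise. There is no feedback. The memoryless discrete channel of \cite{AG} with blocklength $N$ is the case in which $T=N$ and $x$ is constant on each unit interval.

\textbf{Transmitter Model:} The message is uniform on $\cM=\{1,\dots,M\}$, and the rate is $(\log M)/T$. A \emph{code} consists of codewords $x_1,\dots,x_M$ satisfying
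\begin{equation}\label{e:constraints}
0\le x_i(t)\le A,\qquad \int_0^Tx_i(t)\,dt=qAT\qquad(i\in\cM).
\end{equation}
Here $A>0$ is the peak power and $q$ is the \emph{duty cycle}. Thus all codewords of a code have the same energy, but they need not be on/off signals. A code is \emph{equidistant} if $\|x_i-x_j\|_1$ is the same for all $i\ne j$.

A family of $b$ subsets of $\cM$ that covers every message equally often defines a code. We split $[0,T]$ into $b$ sets of equal length, one for each subset $S$, and put $x_i=A\,\one[i\in S]$ on the set belonging to $S$. We do not distinguish codes that differ only in this splitting, on a null set, or in the labels of the messages.

\textbf{Receiver Model:} The receiver uses maximum-likelihood decoding. We write $\Pe$ for the average error probability.

\section{Main Results}\label{s:main}

Let $Q$ be a prime power and $\theta_j=(Q^j-1)/(Q-1)$. The projective space $\mathrm{PG}(k-1,Q)$ has $M=\theta_k$ points and $M$ hyperplanes, each containing $r=\theta_{k-1}$ points. The \emph{simplex code} is the code defined by the hyperplanes. Its duty cycle is $q^\star=r/M$, which is slightly less than $1/Q$, and we denote its error probability by $\Pe^\star$. For $Q=2$ its codewords are the cyclic shifts of a maximum-length sequence, with the transmitter switched on at the zeros.

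\subsection{Code design at low rates}

\begin{theorem}\label{t:main}
Fix $A>0$, $d\ge0$ and a prime power $Q$. There is a constant $C_0=C_0(A,d,Q)$ with the following property. Let $k\ge4$, $M=\theta_k$ and
\[
T\ge C_0\log M .
\]
Then every code satisfying \eqref{e:constraints} with $q\le q^\star$ has $\Pe\ge\Pe^\star$, and equality holds only for the simplex code. If $Q=2$, the same holds without the condition $q\le q^\star$.
\end{theorem}

The proof is in Section~\ref{p:main}. The constant does not depend on $k$, so the number of messages may grow exponentially with $T$. Wyner's code and all other block designs with the same $M$ and $r$ have the same pairwise distances as the simplex code. In the range of the theorem, each of them is strictly worse.

\begin{corollary}
Theorem~\ref{t:main} holds for the memoryless discrete Poisson channel whenever the blocklength $N$ is a multiple of $M$ and $N\ge C_0\log M$. For large $k$ this includes $N=M$.
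\end{corollary}

\begin{example}
Let $d=0$, fix $k\ge4$ and let $T\to\infty$. Put $u^\star=Q^{k-2}/M$. By \eqref{e:bonf} and Lemma~\ref{l:overlap}(a), Wyner's code has $\Pe\sim\frac{M-1}{2}e^{-ATu^\star}$. By \eqref{e:jensen}, the simplex code has $\Pe^\star\sim\frac{M-1}{Q+1}e^{-ATu^\star}$. The gain is a factor $(Q+1)/2$.
\end{example}

\begin{remark}\label{r:energy}
The total-power constraint of \cite{AG} allows unequal energies. Under that constraint the simplex code with $k\ge3$ is not optimal: switching one codeword off for a short time breaks ties and lowers $\Pe$. This is verified in Appendix~\ref{a:deriv}.
\end{remark}

\subsection{Code design at all rates without dark noise}

\begin{theorem}\label{t:all}
Let $d=0$, $k\ge2$, $M=\theta_k$ and $q=q^\star$, and put $\tau=AT/(1-Q^{-k})$. Then
\begin{equation}\label{e:closed}
\Pe^\star=1-\frac{e^{-\tau/Q}}{M}\sum_{n\ge0}\frac{\tau^n}{n!}\Big(1-\prod_{l=0}^{k-1}(1-Q^{l-n})\Big),
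\end{equation}
and the following hold for codes satisfying \eqref{e:constraints}.
\begin{enumerate}
\item[(a)] For every $T>0$, every equidistant code has $\Pe\ge\Pe^\star$.
\item[(b)] For each $\zeta>0$ there is a $k_0$, independent of $T$, such that for $k\ge k_0$ and every $T>0$, every code has $\Pe\ge(1-\zeta)\Pe^\star$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{p:all}. For these sizes and duty cycles, part (b) determines the smallest error probability asymptotically at every rate, including its constant factor.

A Steiner system $S(2,r,M)$ is a family of $r$-subsets of $\cM$ that contains each pair of messages exactly once.

\begin{theorem}\label{t:steiner}
Let $d=0$, let $2\le r<M$ be any integers, and put $q=r/M$ and $b=\frac{M(M-1)}{r(r-1)}$. For every $T>0$, every code satisfying \eqref{e:constraints} has
\[
\Pe\ge\frac{e^{-qAT}}{M}\Big(M-1+(r-1)\,b\,\big(e^{AT/b}-1\big)\Big).
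\]
Equality holds if and only if the code is defined by a Steiner system $S(2,r,M)$.
\end{theorem}

The proof is in Section~\ref{p:steiner}. In particular, for $k=3$ and $d=0$ the simplex code is optimal at its duty cycle for every $T$.

\section{Proofs}\label{s:proofs}

\subsection{Column measures}

The \emph{column} of a code at $(t,v)\in[0,T]\times(0,A]$ is the set $\{i:x_i(t)\ge v\}$. Let $\nu_S$ be the fraction of this rectangle on which the column equals $S$. Then $\nu$ is a probability measure on the subsets of $\cM$, and $\nu(i\in S)=q$ for each $i$. The \emph{distances} are
\[
u_{ij}=\nu(i\in S,\ j\notin S)=\frac{\|x_i-x_j\|_1}{2AT}.
\]

More generally, call a finite measure $\nu$ on the subsets of $\cM$ \emph{balanced} if $q=\nu(i\in S)$ does not depend on $i$. We write $\|\cdot\|$ for the $\ell^1$ norm. The \emph{column channel} of $\nu$ maps message $i$ to independent counts $Y_S\sim\mathsf{Poisson}\big(T\nu_S(d+A\one[i\in S])\big)$. With $0^0=1$, define
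\[
\ell_i(y)=\prod_S\big(d+A\one[i\in S]\big)^{y_S},\qquad
\langle h\rangle=e^{-T(d\|\nu\|+Aq)}\sum_yh(y)\prod_S\frac{(T\nu_S)^{y_S}}{y_S!}.
\]
The probability of an event $E$ under message $i$ is $\langle\ell_i\one_E\rangle$. Let $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ be the ordered likelihoods. Then $M$ times the error probability of the column channel is
\[
\cE(\nu)=M-\langle\ell_{(1)}\rangle=\sum_{t\ge2}\langle\ell_{(t)}\rangle .
\]

\begin{lemma}\label{l:column}
Every code satisfies $M\Pe\ge\cE(\nu)$, with equality for on/off codes. If all columns of positive mass have the same size, then the code is on/off almost everywhere.
\end{lemma}
\begin{proof}
Under message $i$, take a Poisson process on the rectangle with intensity $d/A+\one[v\le x_i(t)]$. Its projection on the time axis is the channel output. The counts $Y_S$ are a sufficient statistic for the planar process, which gives the inequality. For an on/off code these counts are functions of the projection. Finally, for fixed $t$ the columns decrease with $v$, so they are constant in $v$ if their size is.
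\end{proof}

For $I\subseteq\cM$, define the \emph{overlap} $m_I=\langle\min_{i\in I}\ell_i\rangle$ and let $B_s=\sum_{|I|=s}m_I$. Since $B_s=\sum_t\binom{t-1}{s-1}\langle\ell_{(t)}\rangle$, comparing coefficients gives
\begin{equation}\label{e:bonf}
m_{ij}\le\cE\le B_2,\qquad B_2-B_3\le\cE\le B_2-B_3+B_4 .
\end{equation}
The \emph{trace} of $\nu$ on $I$ is its image under $S\mapsto S\cap I$, with the masses of $\emptyset$ and $I$ deleted. By sufficiency, $m_I$ depends only on the trace. The \emph{defect} of a triple $I$ is $\beta_I=\nu(|S\cap I|=2)$. We write $\rho_{s,u}$ for the measure on the subsets of $s$ messages that gives mass $u$ to each singleton and nothing else.

Let $J(y)$ be the set of messages that maximize $\ell_i(y)$. The \emph{tie weights} are $w_J=\langle\ell_{(1)}\one[J(y)=J]\rangle$.

If $d=0$, all positive likelihoods are equal. Suppose also that $\nu$ is a probability measure. Draw $S_1,S_2,\dots$ independently from $\nu$ and let $Z_n=|S_1\cap\dots\cap S_n|$, with $Z_0=M$. Grouping the outputs by their total count gives
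\begin{equation}\label{e:series}
\cE(\nu)=e^{-qAT}\sum_{n\ge0}\frac{(AT)^n}{n!}\,e_n,\qquad e_n=\EE(Z_n-1)_+ .
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}\label{p:main}

The letters $c,C$ denote positive constants that depend only on $A,d,Q$ and may change from line to line. A quantity is \emph{negligible} if its absolute value is at most $(MT)^Ce^{-cT}$, and $\eps$ denotes any nonnegative negligible quantity. Square roots and multiplication by powers of $MT$ preserve negligibility. Taking $C_0$ large makes $T$ large and makes the finitely many negligible bounds below as small as we need.

A star marks the quantities of the simplex code. All its distances equal $u^\star=Q^{k-2}/M$, and
\[
M=Qr+1,\qquad q^\star+Qu^\star=1,\qquad M(M-1)u^\star=r(M-r),\qquad u^\star\ge\frac{Q-1}{Q^2}.
\]
A hyperplane that contains two points of a line contains the line. Hence the trace of $\nu^\star$ on $s\ge2$ collinear points is $\rho_{s,u^\star}$. Denote their overlap by $m_s^\star$. A noncollinear triple has defect $3u^\star/Q$. With the constants $\kappa_s$ of Appendix~\ref{a:lemmas}, Lemma~\ref{l:overlap} therefore gives
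\begin{equation}\label{e:scales}
T^{-C}e^{-T\kappa_su^\star}\le m_s^\star\le e^{-T\kappa_su^\star}\quad(s=2,3),\qquad
\sum_{I\text{ noncollinear triple}}m_I(\nu^\star)\le\eps m_3^\star .
\end{equation}
If $d>0$, then $\kappa_2<\kappa_3<\kappa_4$. A quadruple is collinear or contains a noncollinear triple, so in this case $B_4^\star\le\eps m_3^\star$.

Now let $\nu$ be the column measure of a competing code, and suppose that $\cE(\nu)\le\cE^\star$. By Lemma~\ref{l:column}, it suffices to show that $\nu=\nu^\star$ after relabeling. Put
\[
\sigma=\sum_{i\ne j}(u^\star-u_{ij})=r(M-r)-\sum_S\nu_S|S|(M-|S|)
=\sum_S\nu_S\big[(r-|S|)(M-2r)+(r-|S|)^2\big].
\]
If $q\le q^\star$, the linear term has a nonnegative sum. If $Q=2$, the bracket equals $(|S|-r)(|S|-r-1)$. In either case,
\begin{equation}\label{e:sigma}
\sigma\ge\nu\big(|S|\notin\{r,r+1\}\big)\ge0 .
\end{equation}

We proceed in three phases. The first finds approximate lines in the code, the second assembles them into a projective space, and the third removes the remaining error.

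\textbf{Phase 1:} Let $\delta=(10Q)^{-4}$, and for $i\ne j$ define
\begin{equation}\label{e:Lambda}
\Lambda_{ij}=\{l:\nu(i,j\in S,\ l\notin S)\le\delta\}.
\end{equation}
This set contains $i$ and $j$. We claim that for all $i\ne j$,
\begin{equation}\label{e:lines}
|u_{ij}-u^\star|\le\eps,\qquad|\Lambda_{ij}|=Q+1,\qquad\nu(i,j\in S,\ l\notin S)\le\eps\quad(l\in\Lambda_{ij}).
\end{equation}

By \eqref{e:bonf}, $m_{ij}\le\cE^\star\le M^2m_2^\star$. Lemma~\ref{l:overlap}(c) then gives
\begin{equation}\label{e:mindist}
u_{ij}\ge u^\star-\frac{2\log M}{\kappa_2T}\ge u^\star-\delta .
\end{equation}
Jensen's inequality gives $\sum_{i\ne j}u_{ij}\le M^2q(1-q)$, with equality for the simplex code. Hence $q^\star(1-q^\star)-q(1-q)\le\delta$. Since $q^\star<1/2$, this implies $q\ge q^\star-\sqrt\delta$. Lemma~\ref{l:packing} now applies with $u_0=u^\star$, so
\begin{equation}\label{e:pack}
|\Lambda_{ij}|\le Q+1\qquad\text{whenever }u_{ij}\le u^\star+\delta .
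\end{equation}
We use the function $\psi(x)=e^{-x}-1+x$, which satisfies $\psi(x)\ge\frac13\min(x^2,1)$.

\emph{Case $d>0$.} By \eqref{e:mindist} and Lemma~\ref{l:overlap}(a), $B_3\le M^Ce^{-T\kappa_3u^\star}\le\eps m_2^\star$. Thus $B_2\le\cE+B_3\le B_2^\star+\eps m_2^\star$. On the other hand, Lemma~\ref{l:overlap}(c) and $\sigma\ge0$ give
\[
B_2-B_2^\star\ge m_2^\star\sum_{i<j}\psi\big(T\kappa_2(u_{ij}-u^\star)\big)\ge0 .
\]
This proves the first part of \eqref{e:lines}. Together with \eqref{e:bonf} it also gives
\[
B_3\ge B_2-\cE\ge B_2^\star-\cE^\star\ge B_3^\star-B_4^\star .
\]
Each pair of points lies in $Q-1$ collinear triples, so $3B_3\ge\big((Q-1)\binom M2-\eps\big)m_3^\star$.

We next bound $3B_3=\sum_{i<j}\sum_{l\ne i,j}m_{ijl}$ from above. If $l\notin\Lambda_{ij}$, the defect exceeds $\delta$, and $m_{ijl}\le\eps m_3^\star$ by Lemma~\ref{l:overlap}(a). For the other terms we use Lemma~\ref{l:triple}. The result is
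\[
(Q-1)\binom M2-\eps\le\sum_{i<j}\ \sum_{l\in\Lambda_{ij}\setminus\{i,j\}}\big(1-T^{-C}\beta_{ijl}\big).
\]
By \eqref{e:pack}, each inner sum has at most $Q-1$ terms. Hence each has exactly $Q-1$ terms, and all the defects that occur are negligible. This proves \eqref{e:lines}.

\emph{Case $d=0$.} Here $m_I=\exp\{-AT(q-\nu(I\subseteq S))\}$. Let $Z(y)$ be the number of positive likelihoods. Then $\cE=\sum_{i\ne j}\langle\min(\ell_i,\ell_j)/Z\rangle$, where $0/0=0$. Under the weight $\min(\ell_i,\ell_j)/m_{ij}$, the mean of $Z$ is
\[
R_{ij}=\sum_{l\in\cM}e^{-AT\,\nu(i,j\in S,\ l\notin S)} .
\]
For the simplex code, the messages with positive likelihood form a subspace, so $Z\le1$ or $Z\ge Q+1$. Jensen's inequality and this observation give, respectively,
\begin{equation}\label{e:jensen}
\cE\ge\sum_{i\ne j}\frac{m_{ij}}{R_{ij}},\qquad\cE^\star\le\frac{M(M-1)}{Q+1}\,m_2^\star .
\end{equation}
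With $\alpha_{ij}=AT(u_{ij}-u^\star)$, it follows that
\begin{equation}\label{e:zero}
\sum_{i\ne j}e^{-\alpha_{ij}}\,\frac{Q+1}{R_{ij}}\le M(M-1).
\end{equation}
If $\alpha_{ij}\le AT\delta$, then $R_{ij}\le Q+1+\eps$ by \eqref{e:pack}. Once $AT\delta\ge2$, every real $x$ satisfies
\[
e^{-x}\one[x\le AT\delta]\ge1-x+\tfrac13\min(x^2,1).
\]
Since $\sum\alpha_{ij}=-AT\sigma\le0$, inequality \eqref{e:zero} forces every $\alpha_{ij}$ to be negligible. Each term of \eqref{e:zero} is then at least $1-\eps$, so each is at most $1+\eps$. Hence $R_{ij}\ge Q+1-\eps$. With \eqref{e:pack}, this proves \eqref{e:lines}.

\textbf{Phase 2:} Let $l\ne l'$ lie in $\Lambda_{ij}$. By \eqref{e:lines}, the event $\{i,j\in S\}$ is contained in $\{l,l'\in S\}$ up to negligible mass, and the two events have the same mass up to a negligible amount. Their symmetric difference is therefore negligible. Hence $\Lambda_{ij}\subseteq\Lambda_{ll'}$, and the two sets are equal because they have the same size. Call the sets $\Lambda_{ij}$ \emph{lines}. Any two messages lie on exactly one line, and each message lies on $(M-1)/Q=r$ lines.

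Call $S$ \emph{closed} if it contains the line through any two of its elements. If $S$ is closed and $i\notin S$, each line through $i$ meets $S$ at most once. Thus a closed set $S\ne\cM$ has at most $r$ elements, and if it has exactly $r$, it meets every line. Call the closed sets of size $r$ \emph{blocks}, and let $\xi$ be the mass of the columns that are not blocks. By \eqref{e:sigma} and \eqref{e:lines},
\begin{equation}\label{e:xi}
\xi\le\sigma+\nu(S\text{ is not closed})\le\eps .
\end{equation}

Let $H\ne H'$ be blocks and take $i\in H\setminus H'$. The block $H$ is the union of $\lambda=(r-1)/Q$ lines through $i$, each of which meets $H'$ exactly once. So $|H\cap H'|=\lambda$. The matrix $G$ whose columns are the indicator vectors of the blocks satisfies
\begin{equation}\label{e:gram}
G^{\mathsf T}G=(r-\lambda)\,\mathrm{Id}+\lambda\one\one^{\mathsf T}.
\end{equation}
Its columns are thus independent, and there are at most $M$ blocks. By \eqref{e:lines} and \eqref{e:xi}, the matrix $\sum_{H\text{ block}}\nu_H\one_H\one_H^{\mathsf T}$ differs negligibly from $u^\star\mathrm{Id}+(q-u^\star)\one\one^{\mathsf T}$. Since $q\ge u_{ij}\ge u^\star-\eps$, it is positive definite. Hence there are exactly $M$ blocks.

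We now use two results from design theory \cite{BJL}. First, $M$ subsets of size $r$ of an $M$-set that meet pairwise in $\lambda$ points, where $0<\lambda<r$, form a symmetric $2$-$(M,r,\lambda)$ design. The second is the theorem of Dembowski and Wagner \cite{DW}. Suppose that a symmetric design has $\lambda\ge2$ and $r\le M-2$, and that for any two points the intersection of all blocks through them meets every block. Then the design consists of the points and hyperplanes of a projective space over a finite field.

Here $\lambda=\theta_{k-2}\ge2$. The intersection of the blocks through $i$ and $j$ contains $\Lambda_{ij}$, which meets every block. So the theorem applies, and the field has order $(M-1)/r=Q$. After relabeling, the blocks are the hyperplanes of $\mathrm{PG}(k-1,Q)$ and the sets $\Lambda_{ij}$ are its lines.

Put $\Delta=\nu-\nu^\star$ and $\eta=\|\Delta\|$, and let $\Delta'$ be the restriction of $\Delta$ to the blocks. Since $qM=\sum_S\nu_S|S|$, we have $|q-q^\star|\le\xi$. Each entry of $G\Delta'$ is therefore at most $2\xi$ in absolute value. By \eqref{e:gram}, $\|\Delta'\|_2\le\|G\Delta'\|_2\le2\xi\sqrt M$. Consequently
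\begin{equation}\label{e:eta}
\eta\le3M\xi\le\eps .
\end{equation}

\textbf{Phase 3:} Consider the segment $\nu^\star+t\Delta$, $0\le t\le1$, and write $\cE=B_2-\Gamma$, where
\[
\Gamma=\Big\langle\sum_{n\ge3}(n-2)\ell_{(n)}\Big\rangle\le B_3 .
\]
By Lemma~\ref{l:overlap}(c), $B_2$ is convex in $t$. By Lemma~\ref{l:deriv}(a), \eqref{e:scales} and \eqref{e:eta}, we have $\Gamma\le2M^3m_3^\star$ and $|\Gamma''|\le\eps\eta m_3^\star$ on the segment. Therefore
\begin{equation}\label{e:taylor}
\cE(\nu)-\cE^\star\ge\cE'(0)-\eps\eta m_3^\star .
\end{equation}

We evaluate $\cE'(0)$ by Lemma~\ref{l:deriv}(b), using the tie weights of $\nu^\star$. Singletons $J$ contribute nothing. The noncollinear sets $J$ have total weight at most $\eps m_3^\star$ by \eqref{e:scales}, so they contribute at most $\eps\eta m_3^\star$ in absolute value. Let $\mathcal C$ be the family of collinear sets with at least two points. For every collinear triple $I$,
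\begin{equation}\label{e:v}
\sum_{J\in\mathcal C,\ J\supseteq I}\frac{w_J}{|J|}\ge v:=T^{-C}m_3^\star .
\end{equation}
Indeed, under a message of $I$, the three likelihoods of $I$ are equal with probability at least $T^{-C}m_3^\star$, by Lemma~\ref{l:overlap}(b). If $d=0$, their common value is then maximal. If $d>0$, the probability that they are equal and are exceeded by a fourth likelihood is at most $B_4^\star\le\eps m_3^\star$. Removing the noncollinear $J$ and using $|J|\le Q+1$ gives \eqref{e:v}.

For $J\in\mathcal C$, write $s=|J|$ and $z=|S\cap J|$. Then
\begin{equation}\label{e:split}
\one[z\ge1]-\frac zs=\frac{z(s-z)}s-\frac{(z-1)_+(s-z)}s .
\end{equation}
The projective group is transitive on pairs of points, so $\omega=\sum_{J\in\mathcal C,\,J\ni i,j}w_J/|J|$ does not depend on the pair $i\ne j$. By \eqref{e:v}, $\omega\ge v$. Multiply \eqref{e:split} by $w_J$ and sum over $\mathcal C$. The first fraction on the right gives $\omega|S|(M-|S|)$. The second gives a number $D(S)\ge0$ that vanishes on hyperplanes. If $S$ is not closed, it contains exactly two points of some collinear triple, and then $D(S)\ge v$ by \eqref{e:v}. Since $\sum_S\Delta_S|S|(M-|S|)=-\sigma$, we get from \eqref{e:xi}
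\[
\cE'(0)\ge AT\Big(\omega\sigma+\sum_S\nu_SD(S)\Big)-\eps\eta m_3^\star\ge ATv\xi-\eps\eta m_3^\star .
\]
With \eqref{e:eta} and \eqref{e:taylor}, this yields
\[
0\ge\cE(\nu)-\cE^\star\ge\eta\,m_3^\star\big((MT)^{-C}-\eps\big).
\]
For large $C_0$ the last factor is positive. Hence $\eta=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:all}}\label{p:all}

Append an interval on which every codeword equals $A$, so that the total duration is $\tau/A$. This carries no information. It replaces $\nu$ by $(1-Q^{-k})\nu$ plus a mass $Q^{-k}$ at $\cM$, and the duty cycle becomes $1/Q$. From now on $\nu$ denotes the new measure, and \eqref{e:series} holds with $\tau$ in place of $AT$. Moreover,
\[
e_n=MQ^{-n}-1+\PP(Z_n=0).
\]
For the simplex code, a column is now the kernel of a uniformly random linear functional on $\mathbb F_Q^k$. Thus $Z_n=0$ exactly when $n$ such functionals have rank $k$. Using also that $Z_n\le1$ or $Z_n\ge Q+1$, we find
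\begin{equation}\label{e:rank}
\PP^\star(Z_n=0)=\prod_{l=0}^{k-1}(1-Q^{l-n}),\qquad e_n^\star\le\frac{M^2Q^{-2n}}{Q+1}.
\end{equation}
This gives \eqref{e:closed}. For $n<k$ the product vanishes, so $e_n\ge e_n^\star$ for every code.

\emph{Part (a).} By \eqref{e:sigma}, the common distance of an equidistant code is at most $u^\star$. After the extension it is at most $u_0=(Q-1)/Q^2$. For $n\ge k$, Lemma~\ref{l:extinct} gives
\[
\PP(Z_n=0)\ge f_n(M)=\frac{F(Q^{k-n-1})}{F(Q^{-n-1})}=\PP^\star(Z_n=0).
\]
Hence $e_n\ge e_n^\star$ for all $n$, and Lemma~\ref{l:column} completes the proof.

\emph{Part (b).} By Theorem~\ref{t:main} we may assume that $\tau\le C_1k$ for a constant $C_1$. Let $D=2eC_1+2$. The terms with $n>Dk$ contribute at most $\sum_{n>Dk}2^{-n}$ to $\sum_n\tau^ne_n^\star/n!$, while the term $n=0$ equals $M-1$. It is therefore enough to prove
\begin{equation}\label{e:goal}
e_n\ge(1-\zeta)e_n^\star\qquad(k\le n\le Dk)
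\end{equation}
for each fixed $\zeta\in(0,1)$ and all large $k$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over codes.

Put $p=Q^{-2}$ and $p_{ij}=\nu(i,j\in S)=p+u_0-u_{ij}$. We split $n=n_0+s$ and condition on $K=S_1\cap\dots\cap S_{n_0}$. In both cases below, $n_0-k$ is bounded, and so is $a=\EE|K|=MQ^{-n_0}$. For each fixed $\delta'\in(0,p)$,
\begin{equation}\label{e:far}
\EE\,\#\{i\ne j\in K:\ p_{ij}<p-\delta'\}\le M^2(p-\delta')^{n_0}\le a^2(1-\delta')^{n_0}=o(1).
\end{equation}

\emph{Case 1: $k+L_2\le n\le Dk$.} Take $n_0=k-L_1$. We will choose first $L_1$ and then $L_2$ to be large constants. We have $Q^{L_1-1}\le a\le Q^{L_1}$, $s\ge L_2$, and $s/n_0\le2D$ for large $k$.

Let $W=4Q^{L_1}$. If $|K|\le W$, regard $K$ as a single group. Otherwise partition it into groups of size between $W/2$ and $W$. In either case the number of ordered pairs of distinct messages that share a group is at least $(2a-1)|K|-a^2$. Discard every group containing a pair with $p_{ij}<p-\delta$, where $\delta=(10Q)^{-4}$. By \eqref{e:far}, the expected number of remaining pairs is at least $a^2-a-o(1)$.

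For a group $U$, let $e_s(U)$ be the mean of $(Z-1)_+$, where $Z$ is the number of messages of $U$ that lie in $s$ fresh columns. The function $(z-1)_+$ is superadditive, so $e_n\ge\EE\sum_Ue_s(U)$. We claim that each remaining group satisfies
\begin{equation}\label{e:group}
e_s(U)\ge\frac{p^s}{Q+1+\zeta}\sum_{i\ne j\in U}\Big[1+\frac s{n_0}\Big(1-\big(p/p_{ij}\big)^{n_0}\Big)\Big].
\end{equation}
If some pair in $U$ has $p_{ij}>p+\delta$, then $e_s(U)\ge(p+\delta)^s\ge p^sW^2(1+2D)$ for large $L_2$, which suffices. Otherwise all distances in $U$ are within $\delta$ of $u_0$. As in \eqref{e:jensen}, Jensen's inequality and Lemma~\ref{l:packing}, applied to $U$, give
\[
e_s(U)\ge\sum_{i\ne j\in U}\frac{p_{ij}^s}{\sum_{l\in U}\nu(l\in S\mid i,j\in S)^s}
\ge\frac{\sum_{i\ne j\in U}p_{ij}^s}{Q+1+W(1-\delta)^s}.
\]
Now \eqref{e:group} follows for large $L_2$ from $x^s\ge1+s\log x\ge1+\frac s{n_0}(1-x^{-n_0})$, with $x=p_{ij}/p$.

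A pair lies in $K$ with probability $p_{ij}^{n_0}$, so $\EE\sum_{i\ne j\in K}(p/p_{ij})^{n_0}\le a^2$. Summing \eqref{e:group} over the remaining groups gives
\[
e_n\ge\frac{p^sa^2}{Q+1+\zeta}\Big(1-\frac{1+2D}a-o(1)\Big).
\]
Since $p^sa^2=M^2Q^{-2n}$, this and \eqref{e:rank} prove \eqref{e:goal} when $L_1$ is large.

\emph{Case 2: $n=k+t$ with $0\le t<L_2$.} Fix $t$ and $s$. By \eqref{e:far} and Lemma~\ref{l:extinct}, including the convexity of $f_s$,
\[
\PP(Z_n=0)\ge\EE f_s(|K|)-C_s\delta'-o(1)\ge f_s(a)-C_s\delta'-o(1).
\]
As $k\to\infty$, $f_s(a)$ tends to $F(Q^{-t-1}+Q^{-s-1})/F(Q^{-s-1})$. Letting $\delta'\to0$ and then $s\to\infty$ gives $\PP(Z_n=0)\ge F(Q^{-t-1})-o(1)$. By \eqref{e:rank}, $F(Q^{-t-1})$ is the limit of $\PP^\star(Z_n=0)$. Hence $e_n\ge e_n^\star-o(1)$.

Finally, the common kernel of $k-2$ functionals contains a projective line, which survives each further column with probability $Q^{-2}$. So $e_n^\star\ge Q^{-2(t+2)}$, and \eqref{e:goal} follows. \hfill$\square$

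\subsection{Proof of Theorem~\ref{t:steiner}}\label{p:steiner}

We use \eqref{e:series} and write $p_{ij}=\nu(i,j\in S)$. For $n\ge1$ we have $(Z_n-1)_+\ge Z_n(Z_n-1)/Z_1$, with $0/0=0$. Hence
\[
e_n\ge\EE\sum_{i\ne j\in S_1}p_{ij}^{n-1}/Z_1 .
\]
Also $\EE\sum_{i\ne j\in S_1}p_{ij}^{-1}\le M(M-1)$. H\"older's inequality gives
\[
e_n^{1/n}\big(M(M-1)\big)^{1-1/n}\ge\EE\big[(Z_1-1)_+Z_1^{1-1/n}\big]\ge(r-1)r^{1-1/n}.
\]
The last step uses $\EE Z_1=r$ and the convexity of $(z-1)_+z^{1-1/n}$. Thus $e_n\ge(r-1)b^{1-n}$. Summing the series, with $e_0=M-1$, proves the bound.

For a Steiner system, $Z_n\ge2$ exactly when all $n$ columns coincide, so equality holds. Conversely, equality forces equality in every step for $n=2$. Strict convexity near $r$ shows that all columns have size $r$. Every $p_{ij}$ is positive, and two columns of positive mass that share two messages coincide. The columns therefore form a Steiner system. Equality in H\"older's inequality makes all $p_{ij}$ equal, so the columns have equal mass. By Lemma~\ref{l:column}, the code is on/off. \hfill$\square$

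\section{Conclusion}

At low rates and for the sizes and duty cycles considered here, the best equal-energy code for the peak-limited Poisson channel is a projective geometry. Pairwise distances do not determine it; the overlaps of triples do. We have not optimized the constant $C_0$, and the range of rates that the proof gives is small. Theorems~\ref{t:all} and~\ref{t:steiner} suggest that, without dark noise, the simplex code is exactly optimal at its own duty cycle for every rate. For $k\ge4$ we have not proved this. Unequal energies and channels with memory are also left open.

\appendices
\section{Auxiliary Lemmas}\label{a:lemmas}

The first two lemmas use Lemma~\ref{l:deriv}, whose proof is independent of this appendix. For $0\le x\le1$, let
\[
\phi(x)=d+Ax-(A+d)^xd^{1-x},\qquad\kappa_s=s\,\phi(1/s),\qquad\gamma=\phi(2/3)-\phi(1/3).
\]
Then $\phi(0)=\phi(1)=0$, and
\[
\kappa_2=\big(\sqrt{A+d}-\sqrt d\big)^2>0,\qquad\gamma=\tfrac13\big((A+d)^{1/3}-d^{1/3}\big)^3>0 .
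\]
If $d>0$, then $\phi$ is strictly concave, so $\kappa_s$ is strictly increasing in $s$.

\begin{lemma}\label{l:overlap}
Let $\nu$ be balanced.
\begin{enumerate}
\item[(a)] $m_I\le\exp\{-T\sum_S\nu_S\,\phi(|S\cap I|/|I|)\}$. In particular, the overlap of all $s$ messages under $\rho_{s,u}$ is at most $e^{-T\kappa_su}$. A triple with mean distance $\bar u$ has $m_I\le e^{-T(\kappa_3\bar u+\gamma\beta_I)}$.
\item[(b)] Let $s\in\{2,3\}$, $0\le u\le1$ and $T\ge2$. Under $\rho_{s,u}$, the set $I$ of all $s$ messages has $m_I\ge w_I\ge T^{-C}e^{-T\kappa_su}$.
\item[(c)] $m_{ij}=g(u_{ij})$, where $g$ is a positive mixture of functions $e^{-\mu u}$ with $\mu\ge T\kappa_2$. Consequently $g$ is convex and decreasing, $g(u')\ge e^{T\kappa_2(u-u')}g(u)$ for $u'\le u$, and for all $u,u'\ge0$,
\[
g(u')\ge g(u)+g'(u)(u'-u)+g(u)\,\psi\big(T\kappa_2(u'-u)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
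(a) Bound the minimum of the likelihoods by their geometric mean and sum the exponential series. For a triple, the columns that meet $I$ in one or two messages have total mass $3\bar u$, and those that meet it in two have mass $\beta_I$.

(b) Let $\mu=Tu(A+d)^{1/s}d^{1-1/s}$. The probability that all $s$ counts are equal is
\[
e^{-T\kappa_su}\sum_{n\ge0}\big(e^{-\mu}\mu^n/n!\big)^s .
\]
By Markov's inequality, some Poisson probability in this sum is at least $1/(4\mu+2)$.

(c) The trace on a pair is $\rho_{2,u}$ with $u=u_{ij}$, and for two messages $\cE=m_{ij}$. Lemma~\ref{l:deriv}(b) gives $g'(u)=-AT\,\PP(X=X')$, where $X$ and $X'$ are independent Poisson variables with means $(A+d)Tu$ and $dTu$. In terms of the modified Bessel function $I_0$,
\[
\PP(X=X')=e^{-(A+2d)Tu}I_0\big(2\sqrt{d(A+d)}\,Tu\big)=\frac1\pi\int_0^\pi e^{-Tu\,(A+2d-2\sqrt{d(A+d)}\cos x)}\,dx .
\]
The expression in parentheses in the last exponent is at least $\kappa_2$. By (a), $g(\infty)=0$, so integration in $u$ gives the mixture. The last inequality follows term by term, because $\psi(tx)\ge\psi(x)$ for $t\ge1$.
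\end{proof}

\begin{lemma}\label{l:triple}
In the setting of Section~\ref{p:main}, let $I$ be a triple whose distances are within $\eps_0$ of $u^\star$, where $\eps_0$ is negligible. Then $m_I\le m_3^\star(1+\eps-T^{-C}\beta_I)$.
\end{lemma}
\begin{proof}
Let the trace give mass $a_i$ to $\{i\}$ and $b_i$ to $I\setminus\{i\}$, and put $b=\min_ib_i$. Since $u_{ij}=a_i+b_j$, we have
\[
0\le b_i-b\le2\eps_0,\qquad u^\star-3\eps_0\le a_i+b\le u^\star+\eps_0 .
\]
For $0\le t\le b$, let $\nu_t$ have the masses $a_i+b-t$ and $b_i-b+t$. These measures are balanced and have the same distances, and $\nu_b$ is the given trace. Also $\|\nu_0-\rho_{3,u^\star}\|\le15\eps_0$, so $m_I(\nu_0)\le(1+\eps)m_3^\star$ by Lemma~\ref{l:deriv}(a).

For three messages, $\cE=B_2-m_I$, and $B_2$ is constant along the path. In this direction the inner sum of Lemma~\ref{l:deriv}(b) is $0$ for $|J|\le2$ and $-1$ for $J=I$. Thus
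\[
\frac{d}{dt}m_I(\nu_t)=-AT\,w_I(\nu_t)\le0 .
\]
For $t\le\min(b,1/T)$, the measure $\nu_t$ dominates $\rho_{3,u}$ with $u=u^\star-3\eps_0-1/T$, and its total mass is larger by at most $7/T$. The sum in the definition of $\langle\cdot\rangle$ increases with the measure. Hence $w_I(\nu_t)\ge e^{-7(A+d)}w_I(\rho_{3,u})\ge T^{-C}m_3^\star$ by Lemma~\ref{l:overlap}. Now integrate, using $\min(b,1/T)\ge b/T$ and $\beta_I\le3b+6\eps_0$.
\end{proof}

\begin{lemma}\label{l:packing}
Let $\delta=(10Q)^{-4}$ and $u_0\ge(Q-1)/Q^2$. Let $\nu$ be a balanced probability measure with $q+Qu_0\ge1-\sqrt\delta$ and with all distances at least $u_0-\delta$. If $u_{ij}\le u_0+\delta$, then the set $\Lambda_{ij}$ of \eqref{e:Lambda} has at most $Q+1$ elements.
\end{lemma}
\begin{proof}
The event $E=\{i,j\in S\}$ has mass $q-u_{ij}$. Each event $\{l\in S\}\setminus E$ has mass at least $u_{ij}$. For distinct $l,l'\in\Lambda_{ij}$, these events intersect in mass at most
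\[
(q-u_{ll'})-(q-u_{ij}-2\delta)\le4\delta .
\]
If $\Lambda_{ij}$ had $Q+2$ elements, we would obtain
\[
1\ge q+(Q+1)u_{ij}-4\delta\binom{Q+2}2\ge1+u_0-\sqrt\delta-(Q+1)(2Q+5)\delta>1.\qedhere
\]
\end{proof}

For the last lemma, let $F(z)=\prod_{l\ge0}(1-zQ^{-l})$ and define
\[
\tilde f_s(z)=\frac{F\big((1+(Q-1)z)\,Q^{-s-1}\big)}{F(Q^{-s-1})},\qquad f_s(z)=\tilde f_s(z)\,\one[z\le\theta_{s+1}]\qquad(z\ge0).
\]

\begin{lemma}\label{l:extinct}
The function $f_s$ is convex and takes values in $[0,1]$. Let $\nu$ be a balanced probability measure with $q=1/Q$, and let $\delta'\ge0$. If all distances within $K\subseteq\cM$ are at most $(Q-1)/Q^2+\delta'$, then
\[
\PP(K\cap S_1\cap\dots\cap S_s=\emptyset)\ge f_s(|K|)-C_s\delta',
\]
where $C_s$ depends only on $s$ and $Q$.
\end{lemma}
\begin{proof}
Put $y=Q-z$. Up to a positive constant factor, $F(z)$ equals
\[
y(y-Q+1)\prod_{l\ge1}\Big(1+\frac y{Q^{l+1}-Q}\Big)=y(y-Q+1)\sum_{j\ge0}c_jy^j .
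\]
The $c_j$ are elementary symmetric functions of positive numbers, so $c_{j+1}\le c_1c_j$. Also $(Q-1)c_1=\sum_{l\ge1}(Q\theta_l)^{-1}\le1$. Hence the coefficient $c_j-(Q-1)c_{j+1}$ of $y^{j+2}$ is nonnegative for every $j\ge0$. It follows that $F''\ge0$ and $F'''\le0$ on $[0,Q]$, that is,
\begin{equation}\label{e:shape}
\tilde f_s''\ge0,\qquad\tilde f_s'''\le0\qquad\text{on }[0,\theta_{s+2}].
\end{equation}
The function $\tilde f_s$ decreases from $1$ to $0$ on $[0,\theta_{s+1}]$ and is nonpositive on $[\theta_{s+1},\theta_{s+2}]$. This proves the first assertion and shows that $f_s\ge\tilde f_s$ on $[0,\theta_{s+2}]$.

We prove the inequality by induction on $s$. It is clear for $s=0$. In the step from $s$ to $s+1$ we may assume that $1\le Z\le\theta_{s+2}$, where $Z=|K|$. Let $Z'=|K\cap S_1|$. By the induction hypothesis, it suffices to bound $\EE\tilde f_s(Z')$ from below. We have
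\[
\EE Z'=\frac ZQ,\qquad\EE[Z'(Z-Z')]=\sum_{i\ne j\in K}u_{ij}\le Z(Z-1)\Big(\frac{Q-1}{Q^2}+\delta'\Big).
\]
Put $x=1+(Q-1)Z$ and $z_0=(Z-1)/Q$. Let $V$ equal $Z$ with probability $1/x$ and $z_0$ otherwise. Then $\EE V=Z/Q$ and $\EE[V(Z-V)]=Z(Z-1)(Q-1)/Q^2$. Thus $\EE Z'^2\ge\EE V^2-\delta'Z^2$.

Let $h$ be the polynomial of degree at most two that is tangent to $\tilde f_s$ at $z_0$ and agrees with it at $Z$. Its remainder at $z$ is $\tilde f_s'''(z_1)(z-z_0)^2(z-Z)/6$ for an intermediate point $z_1$. By \eqref{e:shape}, $h\le\tilde f_s$ on $[0,Z]$, and the coefficient of $z^2$ in $h$ lies between $0$ and $\tilde f_s''(0)/2$. Therefore, for a constant $C_s'$,
\[
\EE\tilde f_s(Z')\ge\EE h(Z')\ge\EE h(V)-C_s'\delta'=\EE\tilde f_s(V)-C_s'\delta' .
\]
Finally, $1+(Q-1)z_0=x/Q$ and $F(z)=(1-z)F(z/Q)$. Hence
\[
\EE\tilde f_s(V)=\frac{F(xQ^{-s-2})}{F(Q^{-s-1})}\Big(\frac{1-xQ^{-s-1}}x+1-\frac1x\Big)=\tilde f_{s+1}(Z)=f_{s+1}(Z).\qedhere
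\]
\end{proof}

\section{Perturbation of a Code}\label{a:deriv}

\begin{lemma}\label{l:deriv}
Let $\nu_t=\nu+t\Delta$ be a segment of balanced measures.
\begin{enumerate}
\item[(a)] Let $h$ be a nonnegative function of $(\ell_1,\dots,\ell_M)$ that is nondecreasing in each argument and homogeneous of degree one. Then for $j=1,2$,
\[
\Big|\frac{d^j}{dt^j}\langle h\rangle\Big|\le\big(2(A+d)T\|\Delta\|\big)^j\langle h\rangle .
\]
\item[(b)] The error satisfies
\[
\frac{d}{dt}\cE(\nu_t)=-AT\sum_Jw_J(\nu_t)\sum_S\Delta_S\Big(\one[S\cap J\ne\emptyset]-\frac{|S\cap J|}{|J|}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\dot q$ be the derivative of $q$ along the segment, and let $y^S$ be $y$ with $y_S$ increased by one. The series defining $\langle h\rangle$ converges for all $\nu$. Termwise differentiation gives $\frac d{dt}\langle h\rangle=T\langle\mathcal Dh\rangle$, where
\[
\mathcal Dh(y)=\sum_S\Delta_S\,h(y^S)-\Big(d\sum_S\Delta_S+A\dot q\Big)h(y).
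\]
In (a) we have $0\le h(y^S)\le(A+d)h(y)$. Hence $|\mathcal D^jh|\le(2(A+d)\|\Delta\|)^jh$.

For (b), note that a likelihood which is not maximal is at most $d/(A+d)$ times the maximum. Therefore
\[
\ell_{(1)}(y^S)=\big(d+A\one[S\cap J(y)\ne\emptyset]\big)\,\ell_{(1)}(y).
\]
Substitute this into $\mathcal D\ell_{(1)}$ and use $\dot q=\sum_S\Delta_S|S\cap J|/|J|$, which holds for every nonempty $J$.
\end{proof}

\emph{Verification of Remark~\ref{r:energy}.} Fix a hyperplane $H$ and a message $i\in H$, and move mass $t$ from the column $H$ to $H\setminus\{i\}$. This lowers the energy of $x_i$ only, so the likelihood of $i$ acquires the extra factor $e^{ATt}$. Decode to an element of $J(y)$, choosing $i$ whenever possible. By the differentiation above, $M$ times the probability of correct decoding has derivative
\[
AT\sum_Jw_J(\nu^\star)\big(\one[i\in J]-\one[H\cap J=\{i\}]\big)
\]
at $t=0$. Every term is nonnegative. The term $J=\cM$ is positive, because $J(0)=\cM$ and $|H|\ge2$.

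\end{document}
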